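# Runtime Analysis of Co-Evolution with Unbiased Mutation: Linear, Polynomial or Exponential Time in Maximin-Optimisation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Co-evolutionary algorithms tend to circle around the equilibrium of an intransitive game, and it is poorly understood what decides how soon they hit it. Hevia Fajardo, Lehre and Lin proved that RLS-PD, which flips one bit per iteration, solves Bilinear\* in expected time $O(n^{1.5})$ if the equilibrium lies in a narrow window around the centre of the search space.

We make this bound tight and extend it to a broad class of unbiased mutation operators, including standard bit mutation with any rate $\chi/n$. In every window of width $O(\sqrt n)$, each such operator needs expected time $\Theta(n)$ from a random start and $\Theta(n\log n)$ from the worst start.

Away from the centre, the operator becomes decisive. We give an explicit criterion that separates linear, polynomial and exponential runtimes. Standard bit mutation is always polynomial, but the degree grows exponentially in $\chi$. Flipping three bits instead of one with an arbitrarily small constant probability gives time $\Theta(n)$ on half of the parameter square and $e^{\Theta(n)}$ on the other half.

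**CCS CONCEPTS:** Theory of computation → Theory of randomized search heuristics.

**KEYWORDS:** Runtime analysis, competitive coevolution, unbiased mutation, drift analysis

## 1 INTRODUCTION

In adversarial optimisation, the quality of a solution depends on the choice of an opponent. Competitive co-evolutionary algorithms (CoEAs) address such problems by evolving solutions and opponents together. They need only payoff values, which makes them applicable in discrete spaces, but they can cycle without making progress.

The standard benchmark for this behaviour is the Bilinear game of Lehre [10]. Its Nash equilibria are the pairs of $n$-bit strings with $\beta n$ and $\alpha n$ one-bits, and Lehre showed that a population-based CoEA approximates them efficiently on some instances. Hevia Fajardo and Lehre studied fitness aggregation on a lattice version [4] and obtained polynomial runtimes with archives and diversity mechanisms [5].

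The closest work is that of Hevia Fajardo, Lehre and Lin [6] on the single-pair algorithm RLS-PD and the variant Bilinear\*. Suppose that $|\alpha-1/2|\le a/\sqrt n$ and $|\beta-1/2|\le b/\sqrt n$ for constants with $3(a+b)^2<1/2$. Their main result [6, Theorem 3.1] then bounds the expected runtime by $O(n^{1.5})$. They also give a lower bound of $\Omega(n)$, and an upper bound of $O(n\log n)$ for $\alpha=\beta=1/2$. Lehre and Lin [11] added an exponential tail bound under the same assumptions and asked about other values of $\alpha$ and $\beta$. These bounds concern one-bit flips only. The effect of other mutation operators is posed as an open question in [6].

### 1.1 Our Contributions

We analyse the algorithm of [6] with any *admissible* unbiased mutation operator (Definition 2.2). Our main result, Theorem 3.1, expresses the runtime through two explicit constants, a *multiplier* $\rho$ and a *dimension* $d$. Its lower bounds hold for all admissible operators. Its polynomial upper bounds need one further condition, which we verify in all the following cases.

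| Mutation operator | Parameters $(\alpha,\beta)$ | Worst-case expected runtime |
|---|---|---|
| any admissible operator | within $O(n^{-1/2})$ of the centre | $\Theta(n\log n)$; from a random start, $\Theta(n)$ |
| one bit, or rate $\chi/n$ with $\chi\le1/2$ | all of $(0,1)^2$ | $\Theta(n\log n)$ |
| rate $\chi/n$ with $\chi$ large | any point except the centre | $\Theta(n^{d/2})$ with $d=e^{\Theta(\chi)}$ |
| one bit, occasionally three | four triangles of total area $1/2$ | $\Theta(n)$ |
| one bit, occasionally three | the other four triangles | $e^{\Theta(n)}$ |

The first row contains and sharpens the main theorem of [6]. The last row shows that the efficiency of RLS-PD away from the centre does not survive small changes of the operator. We also prove that an operator which beats $n\log n$ in the worst case on one instance needs exponential time on its mirror image.

Several ideas come from probability theory. Products of drift ratios along a cycle are used to classify random walks on two-dimensional complexes [2], and MacPhee and Menshikov [13] treat the critical case through second moments. Comparing a drift of order $1/x$ with the variance goes back to Lamperti [9]. Lo and Wade [12], among others, reduce to Lamperti's setting by bounded corrections of a potential. These works study recurrence and passage-time moments of a fixed infinite chain, whereas we need the order in $n$ for finite chains whose step distribution varies with the position. For one-bit flips, our basic potential is proportional to the duality gap of the unperturbed game, a classical Lyapunov function for best-response dynamics [8].

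## 2 PRELIMINARIES

The predator $x\in\{0,1\}^n$ maximises a payoff $g(x,y)$, and the prey $y\in\{0,1\}^n$ minimises it.

**Definition 2.1** ([10])**.** We write $(x',y')\succeq_g(x,y)$ if $g(x',y)\ge g(x',y')\ge g(x,y')$.

**Algorithm 1** (1+1) CoEA with pairwise dominance

1. Choose $(x_0,y_0)$.
2. For $t=0,1,2,\dots$:
   - Draw a fresh copy of a random number $L_n$. Obtain $(x',y')$ by flipping a uniformly random set of $L_n$ of the $2n$ bits of $(x_t,y_t)$.
   - Let $(x_{t+1},y_{t+1})$ be $(x',y')$ if $(x',y')\succeq_g(x_t,y_t)$, and $(x_t,y_t)$ otherwise.

Every unary unbiased operator on $\{0,1\}^{2n}$ has this form [1].

**Definition 2.2.** The operator is *admissible* if $\sup_n \mathrm E(e^{\eta L_n})<\infty$ for some $\eta>0$, and $L_n$ is within total variation distance $O(1/n)$ of a fixed random variable $L$ with $\Pr(L=1)>0$. We put $\lambda_\ell:=\Pr(L=\ell)$.

By Fatou's lemma, also $\mathrm E(e^{\eta L})<\infty$. RLS-PD is the case $L_n=1$. Standard bit mutation flips each bit independently with probability $\chi/n$, for a constant $\chi>0$. It is admissible, with $L$ Poisson distributed of mean $2\chi$.

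### 2.1 The Bilinear Problem

Fix $\alpha,\beta\in(0,1)$. We consider instances with parameters
$$\alpha_n=\alpha+O(n^{-1/2}),\qquad \beta_n=\beta+O(n^{-1/2}),$$
where $\alpha_nn$ and $\beta_nn$ are integers. Throughout, $n$ is sufficiently large. The letters $c,C,\delta$ denote positive constants that may depend on the operator and on these sequences.

Let $u:=|x|_1-\beta_nn$, $v:=|y|_1-\alpha_nn$ and $\phi(k):=\max\{k^2,1\}$. The function Bilinear\* of [6] is
$$g(x,y)=uv+\frac{\phi(v)-\phi(u)}{n^3}-\alpha_n\beta_nn^2 .$$
Its Nash equilibria are the pairs with $u=v=0$. We write $M:=|u|+|v|$ and study $T:=\inf\{t\mid M_t=0\}$. The pair $(u_t,v_t)$ is a Markov chain.

Let $e_1=(-1,0)$, $e_2=(0,1)$, $e_3=(1,0)$ and $e_4=(0,-1)$, with indices taken modulo 4. Every state other than the origin has a unique representation
$$(u,v)=s\,e_i+r\,e_{i+1},\qquad s\ge1,\ r\ge0 .$$
We say that it lies in *quadrant* $i$ and has *coordinates* $(s,r)$, so that $M=s+r$. A mutation makes the *step* $(A,B)$ if the offspring is at $(s-A)e_i+(r+B)e_{i+1}$. Put $N:=|A|+|B|$ and
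$$\mathcal I:=\{A\ge0,\ B\ge0\},\quad \mathcal I_s:=\{0\le A<s,\ B\ge0\},\quad \mathcal C_s:=\{A\ge s,\ B\le0\}.$$

**Lemma 2.3.** *The steps $(1,0)$ and $(0,1)$ are always accepted. A step with $N<M$ is accepted if and only if $\mathcal I_s$ or $\mathcal C_s$ occurs. On $\mathcal I_s$ the new state has coordinates $(s-A,r+B)$ in quadrant $i$. On $\mathcal C_s$ it has coordinates $(r+B,A-s)$ in quadrant $i+1$.*

*Proof.* An offspring at $(u',v')$ is accepted if and only if
$$(u'-u)v'\ge\frac{\phi(u')-\phi(u)}{n^3},\qquad -(v'-v)u'\ge\frac{\phi(v')-\phi(v)}{n^3}.$$
The rotation $(u,v)\mapsto(v,-u)$ exchanges these conditions and maps $e_i$ to $e_{i+1}$. So in every quadrant, with $s'=s-A$ and $r'=r+B$, they read
$$Bs'\ge\frac{\phi(r')-\phi(r)}{n^3},\qquad Ar'\ge\frac{\phi(s')-\phi(s)}{n^3}.$$
Both right-hand sides lie in $(-1,1)$, and the first claim follows by substitution.

Let $N<M$, so that $s'+r'\ge1$. If $s'\ge1$, the first condition is equivalent to $B\ge0$. Given that, $r'\ge0$, and the second condition is equivalent to $A\ge0$, also when $r'=0$. If $s'\le0$, then $A,r,r'\ge1$. The second condition then holds, and the first is equivalent to $B\le0$, also when $s'=0$. □

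### 2.2 Notation and Probability Estimates

We write $\mathrm E_t$ for the expectation given the history up to time $t$, and $\Delta Y:=Y_{t+1}-Y_t$.

Under $\Pr^{p,q}$, let $(A,B)$ be the sum of $L$ independent vectors equal to $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-1)$ with probabilities $\frac p2,\frac{1-p}2,\frac q2,\frac{1-q}2$. Set
$$(q_1,q_2,q_3,q_4):=(1-\alpha,\,1-\beta,\,\alpha,\,\beta),\qquad p_i:=q_{i+1},$$
and abbreviate $\Pr^{p_i,q_i}$ and $\mathrm E^{p_i,q_i}$ by $\Pr^i$ and $\mathrm E^i$.

**Lemma 2.4.** *For a state in quadrant $i$, let $\tilde p:=\min\{1,p_i+s/n\}$ and $\tilde q:=\max\{0,q_i-r/n\}$. Then $(\tilde p-p_i)+(q_i-\tilde q)=M/n+O(n^{-1/2})$. Uniformly over functions $f(A,B)$ with $|f|\le e^{\eta N/2}$,*
$$\mathrm E_t(f)=\mathrm E^{\tilde p,\tilde q}(f)+O(n^{-1/2})=\mathrm E^i(f)+O(M/n+n^{-1/2}).$$
*The step $(1,0)$ has probability $\Omega(1)$. So has $(0,1)$ if $M\le\delta n$ for a small $\delta$.*

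*Proof.* In the string that determines $s$, let $p$ be the fraction of bits whose flip decreases $s$. In the other string, let $q$ be the fraction whose flip increases $r$. For example, $p=|y|_1/n$ and $q=1-|x|_1/n$ in quadrant 2. In every quadrant,
$$p=p_i+s/n+O(n^{-1/2}),\qquad q=q_i-r/n+O(n^{-1/2}).$$
Since $p,q\in[0,1]$, they are within $O(n^{-1/2})$ of $\tilde p,\tilde q$. This gives the first claim and, as $\lambda_1>0$, the last two.

Replacing $L_n$ by $L$ and drawing positions with replacement turns the step distribution into $\Pr^{p,q}$. This changes it by $O((1+\mathrm E(L^2))/n)$ in total variation. By the Cauchy–Schwarz inequality, the expectation of $f$ changes by $O(n^{-1/2})$. Finally, coupling the $L$ summands one by one gives
$$|\mathrm E^{p,q}(f)-\mathrm E^{p',q'}(f)|\le \mathrm E(Le^{\eta L/2})\,(|p-p'|+|q-q'|).\qquad\square$$

Let $F(p,q):=\mathrm E^{p,q}(A\mathbb 1_{\mathcal I})\ge\lambda_1p/2$. By symmetry, $\mathrm E^{p,q}(B\mathbb 1_{\mathcal I})=F(q,p)$. Hence $R(p,q):=F(q,p)/F(p,q)$ is the ratio of outward to inward speed inside a quadrant.

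**Definition 2.5.** Let $R_i:=R(p_i,q_i)$. The *multiplier* is $\rho:=R_1R_2R_3R_4$. The operator is *restoring* at $(\alpha,\beta)$ if there is $c>0$ such that, for all $i$, $p\in[p_i,1]$ and $q\in[0,q_i]$,
$$R(p,q)\le R_i-c\,\big((p-p_i)+(q_i-q)\big).$$

An operator is restoring at every $(\alpha,\beta)$ if
$$\partial_pR<0<\partial_qR\quad\text{on }(0,1)^2. \tag{1}$$
Indeed, continuity and compactness then give $R(p,q)\le R(p,q_i)\le R_i-c(p-p_i)$ and $R(p,q)\le R(p_i,q)\le R_i-c(q_i-q)$, and we average these bounds.

Choose weights $w_i>0$ with $w_i=\rho^{-1/4}R_iw_{i+1}$. They exist and are unique up to a common factor. Our basic potential is $V:=w_is+w_{i+1}r$ in quadrant $i$, and $V:=0$ at the origin. It satisfies $V=\Theta(M)$ and $|\Delta V|=O(N)$. Define
$$\begin{aligned}\xi_i&:=(w_{i+1}B-w_iA)\mathbb 1_{\mathcal I},\\ \xi_{i,s}&:=(w_{i+1}B-w_iA)\mathbb 1_{\mathcal I_s}+\big(w_{i+1}B-w_is+w_{i+2}(A-s)\big)\mathbb 1_{\mathcal C_s}.\end{aligned}$$
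By Lemma 2.3, $\Delta V=\xi_{i,s}$ if $N<M$. Moreover, $\xi_{i,s}=\xi_i$ if $N<s$. Put $\nu_i:=w_iF(p_i,q_i)>0$ and $\sigma_i^2:=\mathrm E^i(\xi_i^2)>0$. The choice of weights gives
$$\mathrm E^i(\xi_i)=(\rho^{1/4}-1)\nu_i. \tag{2}$$

If $\rho=1$, this drift vanishes and the steps near the axes matter. Let $\Pi_{i,s}:=\Pr^i(1\le A<s,\,B\ge0)+\Pr^i(\mathcal C_s)\ge\lambda_1p_i/2$, and define recursively
$$h_i(s):=\frac1{\Pi_{i,s}}\Big(\mathrm E^i(\xi_{i,s})+\sum_{j=1}^{s-1}{\Pr}^i(A=j,\,B\ge0)\,h_i(s-j)\Big). \tag{3}$$
Informally, $h_i(s)$ is the expected change of $V$ until the next axis is crossed.

**Lemma 2.6.** *If $\rho=1$, there are constants $\gamma_i$ with $h_i(s)=\gamma_i+O(e^{-cs})$.*

*Proof.* By (2), $\mathrm E^i(\xi_{i,s})=\mathrm E^i(\xi_{i,s}-\xi_i)=O(e^{-cs})$. The coefficients of the values $h_i(s-j)$ in (3) sum to at most one, so $h_i$ is bounded. Also, $\Pi_{i,s}=\Pr^i(A\ge1,B\ge0)+O(e^{-cs})$. With $a_j:=\Pr^i(A=j\mid A\ge1,B\ge0)$, we obtain
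$$h_i(s)=\sum_{j=1}^{s-1}a_jh_i(s-j)+b_s,\qquad b_s=O(e^{-cs}).$$
The generating functions satisfy $\hat h=\hat b/(1-\hat a)$, where $\hat a$ and $\hat b$ are analytic in a disc of radius greater than one. Since $a_1>0$, the only zero of $1-\hat a$ in the closed unit disc is the simple zero at $1$. For $\gamma_i:=\hat b(1)/\hat a'(1)$, the function $\hat h(z)-\gamma_i/(1-z)$ is therefore analytic in a disc of radius greater than one, and its coefficients decay exponentially. □

For $\rho=1$ we define the *dimension* $d$, which does not depend on the scaling of the weights, and an associated time scale:
$$d:=1+\frac{2\sum_{i=1}^4\gamma_i}{\sum_{i=1}^4\sigma_i^2/\nu_i},\qquad \Lambda_d(n):=\begin{cases}n&d<2,\\ n\ln n&d=2,\\ n^{d/2}&d>2.\end{cases} \tag{4}$$

### 2.3 Drift Theorems

We use the additive drift theorem in the following standard form.

**Theorem 2.7** (Additive drift [3])**.** *Let $(Y_t)$ be an adapted process with finitely many values, and let $\tau$ be a stopping time.*

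*(i) If $Y_t\ge0$ always and $\mathrm E_t(\Delta Y)\le-\delta$ for $t<\tau$, then $\mathrm E(\tau)\le Y_0/\delta$.*

*(ii) If $\mathrm E_t(\Delta Y)\ge-\delta$ for $t<\tau$, and $Y_\tau\le b$ whenever $\tau<\infty$, then $\mathrm E(\tau)\ge(Y_0-b)/\delta$.*

Like the variance drift theorem of [6], the next result uses fluctuations to overcome adverse drift. It allows adverse drift of order $1/X_t$ and gives matching bounds.

**Theorem 2.8** (Critical drift)**.** *Fix $d\in\mathbb R$ and $c,C>0$. Let $(X_t)$ be an adapted process on a finite subset of $[1,\infty)$, and put*
$$S_t:=\mathrm E_t((\Delta X)^2),\qquad \mu_t:=\mathrm E_t(\Delta X)-\frac{(d-1)S_t}{2X_t}.$$
*Assume $\mathrm E_t(e^{c|\Delta X|})\le C$ if $X_t\ge C$, and $S_t\ge c$ if $C\le X_t\le cn$. For a sufficiently large constant $x_*$, let $\tau:=\inf\{t\mid X_t\le x_*\}$.*

*(i) If $\mu_t\le C(X_t^{-2}+n^{-1/2})-cX_t/n$ whenever $X_t\ge C$, then*
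$$\mathrm E(\tau)=O\big(\Lambda_d(n)+n\ln(1+X_0^2/n)\big).$$

*(ii) If $\mu_t\ge-C(X_t^{-2}+n^{-1/2}+X_t/n)$ whenever $X_t\ge C$, and $X_0\ge c\sqrt n$, then*
$$\mathrm E(\tau)=\Omega\big(\Lambda_d(n)+n\ln(1+X_0^2/n)\big).$$

*Proof.* Write $x=X_t>x_*$, $z=x/\sqrt n$, $D=\max\{d,1\}$ and $K=4(C+1)/c$. Note that $S_t=O(1)$. We use two kinds of transformation.

The first is $f(x):=n\ln(1+x^2/n)$. It satisfies $f'(x)=2x/(1+z^2)$ and $|f''|\le2$, and $f''\le0$ for $z\ge1$.

For the second, let $\psi$ be a fixed smooth function on $[0,\infty)$ with $\psi'$ and $\psi''$ bounded. Define $f_\pm(1):=0$ and
$$f_\pm'(x):=\sqrt n\,z^{1-D}\exp\big(\pm2x^{-1/2}+\psi(z)\big).$$
Then $|f_\pm'''(x)|=f_\pm'(x)\,O(x^{-2}+1/n)$. Any $y$ between $X_t$ and $X_{t+1}$ satisfies $\max\{x/y,y/x\}\le1+|\Delta X|$. Hence
$$|f'''_\pm(y)|\le f'_\pm(x)\,(1+|\Delta X|)^{D+1}e^{O(|\Delta X|/\sqrt n)}\,O(x^{-2}+1/n).$$
Taylor's formula and the exponential moment bound now give
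$$\frac{\mathrm E_t(\Delta f_\pm(X))}{f_\pm'(x)}=\mu_t+\frac{S_t}2\Big(\frac{d-D}x\mp x^{-3/2}+\frac{\psi'(z)}{\sqrt n}\Big)+O\Big(\frac1{x^2}+\frac1n\Big), \tag{5}$$
with an implied constant independent of $x_*$.

(i) Take $f_+$ with $\psi(z)=-Kz$. The right side of (5) is then at most $-n^{-1/2}$. For $x\le cn$, this follows from $S_t\ge c$ and the choice of $K$ and $x_*$. For $x>cn$, it follows from $\mu_t\le-c^2+o(1)$. Thus
$$\mathrm E_t(\Delta f_+(X))\le-z^{1-D}e^{-Kz}.$$

Next, $f'(x)\mathrm E_t(\Delta X)\le2(O(1)+Cz-cz^2)/(1+z^2)$. This is bounded above, and it is at most $-c$ once $z$ exceeds some constant $z_0\ge2$. The second-order Taylor remainder of $f$ has expectation at most $S_t$. For $z\ge2$, it has expectation at most $\mathrm E_t((\Delta X)^2\mathbb 1_{|\Delta X|>\sqrt n})=o(1)$.

For a large constant $K'$, the process $f(X_t)+K'f_+(X_t)$ therefore has drift at most $-c/2$. The claim follows from Theorem 2.7, because
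$$0\le f_+\le e^2n\int_{n^{-1/2}}^\infty z^{1-D}e^{-Kz}\,dz=O(\Lambda_d(n)).$$

(ii) Since $n^{-1/2}\le1/x+x/n$, we have $\mathrm E_t(\Delta X)\ge-O(1/x+x/n)$. So $f(X_t)$ has drift at least $-O(1)$, and Theorem 2.7 gives $\mathrm E(\tau)=\Omega(f(X_0))$. As $f(X_0)=\Omega(n)$, this settles the case $d<2$.

For $d\ge2$, take $f_-$ with $\psi'=K$ on $[0,1]$ and $\psi'=-1$ on $[2,\infty)$. For $z\le1$, the right side of (5) is non-negative. For $z\ge1$, it is at least $-O(z/\sqrt n)$, while $f_-'(x)=O(\sqrt n\,e^{-z})$. So $f_-(X_t)$ also has drift at least $-O(1)$. Hence $\mathrm E(\tau)$ is at least a constant times
$$f_-(X_0)-f_-(x_*)=\Omega\Big(n\int_{x_*/\sqrt n}^{c}z^{1-d}\,dz\Big)=\Omega(\Lambda_d(n)).\qquad\square$$

## 3 THE MULTIPLIER SEPARATES THREE RUNTIME REGIMES

We now state the main result.

**Theorem 3.1.** *Consider Algorithm 1 with an admissible operator on Bilinear\* with parameters as in Section 2.1, started at distance $M_0\ge1$.*

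*(i) Let $\rho<1$. Then $\mathrm E(T)=\Omega(M_0)$. If the operator is restoring, then $\mathrm E(T)=O(M_0)$.*

*(ii) Let $\rho=1$ and $\Psi:=\Lambda_d(n)+n\ln(1+M_0^2/n)$. If $M_0\ge\sqrt n$, then $\mathrm E(T)=\Omega(\Psi)$. If the operator is restoring, then $\mathrm E(T)=O(\Psi)$ for every $M_0$.*

*(iii) Let $\rho>1$. Then $\mathrm E(T)=e^{\Theta(n)}$, and $\Pr(T\le e^{cn})=O(e^{-cM_0})$ for some $c>0$.*

The search point circles around the equilibrium, and at distances $1\ll M\ll n$ one revolution multiplies the distance by about $\rho$. If $\rho=1$, the bias of mutation contracts the orbit to radius about $\sqrt n$. Below that radius, one revolution changes $V$ by about $\sum_i\gamma_i$ in expectation, with variance about $V\sum_i\sigma_i^2/\nu_i$. The distance of a $d$-dimensional random walk from the origin has the same ratio of drift to variance.

The proof turns these averages over revolutions into estimates for single iterations, by adding bounded corrections to $V$.

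Fix $\kappa\in[e^{-\eta/8},1)$. If $\rho=1$, take $\kappa$ so close to one that $h_i(s)=\gamma_i+O(\kappa^s)$. We write $O^*(a)$ for a quantity whose absolute value is at most a constant times $a\,e^{\eta N/4}$. For fixed $k$, both $N^k\kappa^{s-N}$ and $N^k\mathbb 1_{N\ge s}$ are $O^*(\kappa^s)$. In the next three lemmas, the current state has coordinates $(s,r)$ in quadrant $i$.

**Lemma 3.2.** *We have $\mathrm E_t(\Delta V)=\mathrm E_t(\xi_i)+O(\kappa^s)$ and*
$$\mathrm E_t(\xi_i)=(\rho^{1/4}-1)\nu_i+O(M/n+n^{-1/2}).$$
*For a restoring operator, $\mathrm E_t(\xi_i)\le-c$ if $\rho<1$, and $\mathrm E_t(\xi_i)\le-cM/n+O(n^{-1/2})$ if $\rho=1$.*

*Proof.* The first claim holds because $|\Delta V-\xi_i|=O(N\mathbb 1_{N\ge s})$. The second follows from (2) and Lemma 2.4. That lemma also gives
$$\mathrm E_t(\xi_i)=w_{i+1}F(\tilde p,\tilde q)\big(R(\tilde p,\tilde q)-\rho^{-1/4}R_i\big)+O(n^{-1/2}).$$
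Now apply Definition 2.5 and $F(\tilde p,\tilde q)\ge\lambda_1p_i/2$. □

To absorb errors of order $\kappa^s$, we need a bounded function that tends to decrease near the axes. Define
$$\omega:=\frac{w_{i+1}r}V,\qquad J:=\omega-\kappa^s,\qquad \varepsilon:=\frac1M+\frac Mn,$$
and let all three be zero at the origin. The value $\omega\in[0,1)$ measures progress through the current quadrant. Away from the origin, $n^{-1/2}\le\varepsilon\le3$.

Call a step *short* if $N\le M/2$ and *long* otherwise. Primes denote values after the iteration. For short steps, Lemma 2.3 gives
$$\Delta\omega=\frac{w_{i+1}B-\omega\xi_i}{V'}=\frac{w_{i+1}B-\omega\xi_i}{V}+O\Big(\frac{N^2}{M^2}\Big)\quad\text{on }\mathcal I_s, \tag{6}$$
$$\omega=1-O(N/M),\qquad \omega'=O(N/M),\qquad s'\ge M/2\quad\text{on }\mathcal C_s. \tag{7}$$

**Lemma 3.3.** *We have $\Delta(\varepsilon J)=O^*(\varepsilon)$ and*
$$\mathrm E_t(\Delta J)\le-c\kappa^s+O(1/M),\qquad \mathrm E_t(\Delta(\varepsilon J))\le-c\kappa^s\varepsilon+O(\varepsilon/M).$$

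*Proof.* For short steps, (6) gives $\Delta J=\kappa^s-\kappa^{s-A}+O(N/M)$ on $\mathcal I_s$, and (7) gives $\Delta J\le\kappa^s-1+O(N/M)$ on $\mathcal C_s$. For long steps, $|\Delta J|\le2\le4N/M$. So in all cases
$$\Delta J\le-(1-\kappa)\kappa^{s-1}\mathbb 1_{(A,B)=(1,0)}+O(N/M).$$
The step $(1,0)$ has probability $\Omega(1)$, which proves the bound on $\mathrm E_t(\Delta J)$.

Both short and long steps satisfy $|\Delta\varepsilon|=O(N^2\varepsilon/M)$. The other claims follow from $\Delta(\varepsilon J)=\varepsilon\Delta J+J'\Delta\varepsilon$. □

The next lemma is the core of the analysis. It spreads the gains $\gamma_i$ made at the axes over the whole revolution, in proportion to the local variance.

**Lemma 3.4.** *Let $\rho=1$. There are functions $W^+,W^-\ge1$ of the state with $W^\pm=V+O(1)$ such that, for $S^\pm:=\mathrm E_t((\Delta W^\pm)^2)$,*
$$\pm\Big(\mathrm E_t(\Delta W^\pm)-\frac{(d-1)S^\pm}{2W^\pm}-\mathrm E_t(\xi_i)\Big)\le O\Big(\frac1{M^2}+\frac1n\Big). \tag{8}$$
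*Moreover, $|\Delta W^\pm|=O(N)$, and $S^\pm=\Omega(1)$ for $C\le M\le\delta n$.*

*Proof.* Put $k_i:=(d-1)\sigma_i^2/(2\nu_i)$. By (4), $\sum_ik_i=\sum_i\gamma_i$. Hence there are constants $b_1,\dots,b_4$ with $b_{i+1}=b_i+k_i-\gamma_i$ for all $i$ modulo 4. Define
$$W:=V+h_i(s)-\gamma_i+b_i+k_i\omega$$
in quadrant $i$, and $W:=0$ at the origin. Then $W=V+O(1)$, and so $|\Delta W|=O(N)$. Let
$$\zeta:=\xi_{i,s}+\big(h_i(s-A)-h_i(s)\big)\mathbb 1_{\mathcal I_s}-h_i(s)\mathbb 1_{\mathcal C_s}.$$
Equation (3) says that $\mathrm E^i(\zeta)=0$, and Lemma 2.6 gives $\zeta-\xi_i=O^*(\kappa^s)$. We claim that
$$\Delta W=\zeta+k_i\frac{w_{i+1}B\mathbb 1_{\mathcal I}-\omega\xi_i}V+O^*\Big(\frac{\kappa^s}M+\frac1{M^2}\Big). \tag{9}$$
There are three cases.

- For a long step, $\Delta W$ and both main terms are $O(N)$, and $N\le4N^3/M^2$.
- For a short step with $N<s$, the events $\mathcal I_s$ and $\mathcal I$ agree and $\mathcal C_s$ fails. Then (9) follows from (6).
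- For a short step with $N\ge s$, we have $N/M=O^*(\kappa^s/M)$, and the fraction in (9) is $O(N/M)$. So it suffices to show $\Delta W=\zeta+O(N/M)$. This is trivial for rejected steps and follows from (6) on $\mathcal I_s$. On $\mathcal C_s$, (7) and Lemma 2.6 give $W=V+h_i(s)+b_{i+1}+O(N/M)$ and $W'=V'+b_{i+1}+O(N/M)$, as required.

We now take expectations using Lemma 2.4. Since $\mathrm E^i(\zeta-\xi_i)=0$, we get $\mathrm E_t(\zeta-\xi_i)=O(\kappa^s\varepsilon)$. The numerator in (9) has expectation $\nu_i+O(\varepsilon)$. Equation (9) also implies $\Delta W=\xi_i+O^*(\kappa^s+1/M)$. Therefore
$$\begin{aligned}\mathrm E_t(\Delta W)&=\mathrm E_t(\xi_i)+\frac{(d-1)\sigma_i^2}{2V}+O(\kappa^s\varepsilon+\varepsilon/M),\\ \mathrm E_t((\Delta W)^2)&=\sigma_i^2+O(\kappa^s+\varepsilon).\end{aligned}$$

Set $W^\pm:=W\pm K\varepsilon J+K'$, where $K$ is chosen below and the constant $K'$ ensures $W^\pm\ge1$. We mark by $O_K$ those error terms whose constants depend on $K$. By Lemma 3.3, $S^\pm=\sigma_i^2+O(\kappa^s)+O_K(\varepsilon)$. Also, $1/W^\pm=1/V+O_K(M^{-2})$. Hence
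$$\frac{S^\pm}{W^\pm}=\frac{\sigma_i^2}V+O(\kappa^s\varepsilon)+O_K(\varepsilon/M).$$
Using Lemma 3.3 again, the left side of (8) is at most
$$O(\kappa^s\varepsilon)-cK\kappa^s\varepsilon+O_K(\varepsilon/M).$$
For a large constant $K$, the first two terms have a non-positive sum. As $\varepsilon/M=M^{-2}+1/n$, this proves (8).

The bound $|\Delta W^\pm|=O(N)$ follows from $W^\pm=V+O(1)$. Finally, the step $(0,1)$ preserves $i$ and $s$ and changes $W^\pm$ by $w_{i+1}+O(1/M)$. It has probability $\Omega(1)$ for $M\le\delta n$, which gives the bound on $S^\pm$. □

*Proof of the upper bounds in Theorem 3.1.* The step $(1,0)$ decreases $M$ by one. So from any state, the origin is reached within $M$ iterations with probability at least $c^M$. Since $M\le2n$, we always have $\mathrm E(T)=e^{O(n)}$.

For a constant integer $m$, let $\tau_m:=\inf\{t\mid M_t\le m\}$. The same observation gives
$$\sum_t\Pr(t<T,\ M_t\le m)\le c^{-m}\sum_t\Pr(t<T\le t+m)\le mc^{-m}.$$
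Let $\Xi$ be the largest expected return time to $\{M\le m\}$ from a state with $1\le M\le m$. By the Markov property,
$$\mathrm E(T)\le\mathrm E(\tau_m)+O(\Xi). \tag{10}$$

Let the operator be restoring and $\rho<1$. Choose $K$ and then $m$ large. By Lemmas 3.2 and 3.3, the non-negative potential $V+KJ+K$ has drift at most $-c$ while $M>m$. Thus $\mathrm E(\tau_m)=O(M_0)$. Applying this after one iteration gives $\Xi=O(1)$, and (10) proves (i).

Let the operator be restoring and $\rho=1$. By Lemmas 3.2 and 3.4, Theorem 2.8(i) applies to $W^+$. Choose $m$ so that $W^+\le x_*$ implies $M\le m$. Then $\mathrm E(\tau_m)=O(\Psi)$. Since $n\ln(1+M^2/n)\le M^2$ and $\mathrm E(L_n^2)=O(1)$, applying this after one iteration gives $\Xi=O(\Lambda_d(n))$. Now (10) proves (ii). □

### 3.1 Lower Bounds

*Proof of the lower bounds in Theorem 3.1.* Part (i) follows from Theorem 2.7 and $\mathrm E_t|\Delta M|\le\mathrm E(L_n)=O(1)$.

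For (ii), Lemmas 3.2 and 3.4 show that Theorem 2.8(ii) applies to $W^-$. If $x_*$ exceeds the value of $W^-$ at the origin, then $T\ge\tau$.

For (iii), let $U:=V-KJ$. Choose $K$ and then $m$ large, and $\delta$ small. Lemmas 3.2 and 3.3 give $\mathrm E_t(\Delta U)\ge c$ for $m<M\le\delta n$. Since $|\Delta U|=O(N)$, in this range
$$\mathrm E_t(e^{-\theta\Delta U})\le1-c\theta+O(\theta^2)\le1$$
for a small constant $\theta>0$.

Let $Z:=e^{-\theta U}$. If $M_t>\delta n$, then $\mathrm E_t(Z_{t+1})=e^{-\Omega(n)}$. Hence $\mathrm E(Z_{\min\{t,\tau_m\}})\le Z_0+te^{-\Omega(n)}$. Since $Z_{\tau_m}=\Omega(1)$,
$$\Pr(T\le t)\le\Pr(\tau_m\le t)=O(e^{-cM_0})+te^{-\Omega(n)}.$$
As $M_0\le2n$, this is the stated tail bound after decreasing $c$. It implies $\mathrm E(T)=e^{\Omega(n)}$ when $M_0$ exceeds a large constant. From a smaller $M_0\ge1$, constantly many steps $(0,1)$ reach such a state with probability $\Omega(1)$. □

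These bounds limit what can be gained by tuning the operator.

**Corollary 3.5.** *If an admissible operator has worst-case expected runtime $o(n\log n)$ at $(\alpha,\beta)$, then at $(1-\alpha,\beta)$ it has expected runtime $e^{\Theta(n)}$ from every non-optimal start.*

*Proof.* Parts (ii) and (iii) of Theorem 3.1 force $\rho<1$ at $(\alpha,\beta)$. Replacing $\alpha$ by $1-\alpha$ reverses the cyclic sequence $(q_i)$. Since $\rho=\prod_iR(q_{i+1},q_i)$ and $R(q,p)=1/R(p,q)$, it replaces $\rho$ by $1/\rho$. □

## 4 THE OPERATOR MATTERS ONLY AWAY FROM THE CENTRE

We now evaluate $\rho$ and $d$ and verify the restoring condition. If $(\alpha,\beta)\ne(1/2,1/2)$, a uniformly random start has $M_0=\Theta(n)$ with probability $1-o(1)$. The worst-case orders below then also hold for random initialisation.

### 4.1 Every Operator Is Efficient Near the Centre

The following theorem strengthens [6, Theorem 3.1].

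**Theorem 4.1.** *Let $\alpha_n,\beta_n=1/2+O(n^{-1/2})$, with arbitrary implied constants. For every admissible operator,*
$$\mathrm E(T)=O\big(n+n\ln(1+M_0^2/n)\big),$$
*and this is tight for $M_0\ge\sqrt n$. The expected runtime is $\Theta(n\log n)$ from the worst start and $\Theta(n)$ from a uniformly random start.*

The restoring condition comes from a comparison of step probabilities.

**Lemma 4.2.** *Let $p\ge q$, and let $a>b$ be integers. Conditionally on any value $L=\ell$, we have $\Pr^{p,q}(A=a,B=b)\ge\Pr^{p,q}(A=b,B=a)$.*

*Proof.* By continuity, assume $0<q\le p<1$. Put $P:=p(1-p)$ and $Q:=q(1-q)$. The map $(A,B)\mapsto(-B,-A)$ turns $\Pr^{p,q}$ into $\Pr^{1-q,1-p}$. It preserves the form of the claim and exchanges $P$ and $Q$, so we may assume $P\le Q$.

Both probabilities vanish unless $\ell=a+b+2m$ for an integer $m\ge0$. Let $c_{jk}:=1/(j!\,k!\,(j+a)!\,(k+b)!)$, read as zero if an argument is negative. Up to the common factor $\ell!\,2^{-\ell}$, the two probabilities are
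$$p^aq^b\sum_{j+k=m}c_{jk}P^jQ^k\qquad\text{and}\qquad p^bq^a\sum_{j+k=m}c_{kj}P^jQ^k.$$
We have $p^aq^b\ge p^bq^a$. For $j<k$ we also have $c_{jk}\ge c_{kj}$, because either $j+b<0$, or $(j+a)!/(j+b)!\le(k+a)!/(k+b)!$. So the first sum exceeds the second by
$$\sum_{j<k,\ j+k=m}(c_{jk}-c_{kj})(P^jQ^k-P^kQ^j)\ge0.\qquad\square$$

*Proof of Theorem 4.1.* All $p_i$ and $q_i$ equal $1/2$. So $R_i=\rho=1$, and we may take $w_i=1$. For $p\ge q$, Lemma 4.2 shows that each value of $L$ contributes non-negatively to
$$F(p,q)-F(q,p)=\mathrm E^{p,q}((A-B)\mathbb 1_{\mathcal I}).$$
The value $L=1$ contributes $\lambda_1(p-q)/2$. Since $F\le\mathrm E(L)$, we get $R(p,q)\le1-\lambda_1(p-q)/(2\mathrm E(L))$, and the operator is restoring.

The law $\Pr^i$ is invariant under $B\mapsto-B$. Hence $\Pi_{i,s}=\Pr^i(A\ge1,B\ge0)$ for all $s$, and
$$\mathrm E^i(\xi_{i,s})=\mathrm E^i(\xi_{i,s}-\xi_i)=2\,\mathrm E^i\big((A-B-s)\mathbb 1_{A\ge s,\,B\ge0}\big).$$
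The formula for $\gamma_i$ in the proof of Lemma 2.6 becomes
$$\gamma_i=\frac1{\nu_i}\sum_{s\ge1}\mathrm E^i(\xi_{i,s})=\frac{\mathrm E^i((A^2-2AB-A)\mathbb 1_{\mathcal I})}{\nu_i}.$$
Exchanging $A$ and $B$ shows that $\sigma_i^2=2\,\mathrm E^i((A^2-AB)\mathbb 1_{\mathcal I})$. By (4),
$$d=2-\frac{2\,\mathrm E^i(A(B+1)\mathbb 1_{\mathcal I})}{\sigma_i^2}<2.$$
Theorem 3.1(ii) now gives the bounds for a fixed start. A uniformly random start has $\mathrm E(M_0^2)=O(n)$ and, by the central limit theorem, $\Pr(M_0\ge\sqrt n)=\Omega(1)$. This yields $\Theta(n)$. □

### 4.2 Standard Bit Mutation Is Always Polynomial

By Lemma 2.3, a step can cross an axis only if $B\le0$. With a high mutation rate this event can be rare, and the search point slides outwards while it waits. The effect raises the dimension but leaves the multiplier unchanged.

**Theorem 4.3.** *For standard bit mutation with rate $\chi/n$ and all $\alpha,\beta\in(0,1)$, the worst-case expected runtime is $\Theta(n\log n+n^{d/2})$, where*
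$$d\le e^\chi(1+\chi^2/2).$$
*In particular, it is $\Theta(n\log n)$ for $\chi\le1/2$. For fixed $(\alpha,\beta)\ne(1/2,1/2)$, we have $d=e^{\Theta(\chi)}$ as $\chi\to\infty$.*

*Proof.* Under $\Pr^{p,q}$, the variables $A$ and $B$ are independent, and $A$ is the difference of independent Poisson variables with means $\chi p$ and $\chi(1-p)$. Let $0<p<1$ and $\pi_j:=\Pr(A=j)$. The sequence $(\pi_j)$ is log-concave, since convolution preserves log-concavity [7]. Let $m(p)$ and $\operatorname{var}(p)$ be the mean and variance of $A$ given $A\ge0$.

Differentiating the generating function of $A$ in its argument and in $p$ gives
$$\varrho_j:=\frac{(j+1)\pi_{j+1}}{\pi_j}=\chi p-\chi(1-p)\frac{\pi_{j+2}}{\pi_j},\qquad \partial_p\ln\pi_j=\chi\frac{\pi_{j-1}-\pi_{j+1}}{\pi_j}.$$
By log-concavity, both expressions are non-decreasing in $j$. The first is at most $\chi$, so the second is unbounded. Thus $m'(p)$, which is the covariance of $A$ and $\partial_p\ln\pi_A$ given $A\ge0$, is positive.

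Given $A\ge0$, the mean of $\varrho_A$ is $m(p)$, and the mean of $A\varrho_A$ equals that of $A(A-1)$. Since $A$ and $\varrho_A$ are non-negatively correlated, we obtain
$$m(p)\le\chi,\qquad m(p)\le\operatorname{var}(p)\le(\chi+1)m(p). \tag{11}$$

*The multiplier.* By independence, $R(p,q)=m(q)/m(p)$. So (1) holds, $\rho=1$, and we may take $w_i=m(q_i)$. Theorem 3.1(ii) gives the order of the runtime, and it remains to estimate $d$. Independence also gives
$$\frac{\sigma_i^2}{\nu_i}=w_{i+1}\frac{\operatorname{var}(q_i)}{m(q_i)}+w_i\frac{\operatorname{var}(p_i)}{m(p_i)}.$$
By (11),
$$2\sum_iw_i\le\sum_i\sigma_i^2/\nu_i\le8\chi(\chi+1). \tag{12}$$

*The gain at an axis.* We work under $\Pr^i$. Let $a_j:=\mathrm E(A\mid A\ge j)$ and $\vartheta:=\Pr(B\ge0)/\Pr(B\le0)$. By log-concavity, $A-j$ given $A\ge j$ is stochastically dominated by $A$ given $A\ge0$. Hence $j\le a_j\le j+a_0$. Using $w_i=\mathrm E(B\mid B\ge0)$, $w_{i+1}=a_0$ and $w_{i+2}=\mathrm E(-B\mid B\le0)$, we compute
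$$\Gamma(j):=\frac{\mathrm E(\xi_{i,j}-\xi_i)}{\Pr(\mathcal C_j)}=\vartheta w_i(a_j-a_0)-w_ij-w_{i+2}(j+a_0-a_j). \tag{13}$$

Consider the decreasing chain that stops at $j$ with probability $\Pr(\mathcal C_j)/\Pi_{i,j}$, and moves from $j$ to $j-k$ with probability $\Pr(A=k,B\ge0)/\Pi_{i,j}$ for $1\le k<j$. Start it at $s$, and let $s^*$ be the position where it stops. By (3),
$$h_i(s)=\mathrm E(\Gamma(s^*)),\qquad \Pr(s^*=j)\le\Pr(\mathcal C_j)/\Pi_{i,j}. \tag{14}$$

*Upper bound on $d$.* By (13), $\Gamma(j)\le(\vartheta-1)w_ij$. If $\vartheta\le1$, then $\gamma_i\le0$. Otherwise $1<\vartheta\le1/\Pr(B=0)\le e^\chi$, and (14) gives $\Pr(s^*=j)\le\Pr(A\ge j\mid A\ge1)$. Because $\varrho_j\le\chi$, the variable $A$ given $A\ge1$ is stochastically dominated by a Poisson($\chi$) variable conditioned to be positive. Therefore
$$\mathrm E(s^*)\le1+\mathrm E\Big(\tbinom A2\,\Big|\,A\ge1\Big)\le1+\frac{\chi^2}{2(1-e^{-\chi})}.$$
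In both cases, $\gamma_i\le w_i(e^\chi-1+\chi^2e^\chi/2)$. With (4) and (12), this yields $d\le e^\chi(1+\chi^2/2)$, which is below $1.86$ for $\chi\le1/2$.

*Lower bound on $d$.* In this part, asymptotics refer to $\chi\to\infty$. We have $\Pi_{i,j}\ge\chi p_ie^{-2\chi}\ge e^{-2\chi}$ and $\Pr(\mathcal C_j)\le e^{-j}\mathrm E(e^A)\le e^{2\chi-j}$. So (14) gives $\mathrm E(s^*)=O(\chi)$, uniformly in $s$. For $j\ge1$ we have $a_j-a_0\ge a_1-a_0\ge\Pr(A=0\mid A\ge0)$. By (11), (13) and (14), every $i$ satisfies
$$\gamma_i\ge\vartheta w_i\Pr(A=0\mid A\ge0)-O(\chi^2).$$

Away from the centre, the cyclic sequence $(q_i)$ has terms on both sides of $1/2$. So some $i$ has $q_i>1/2\ge p_i$. For this $i$, a Chernoff bound gives $\vartheta=e^{\Omega(\chi)}$, and $w_i\ge\mathrm E(B)=\Omega(\chi)$. Moreover, $\pi_1^2\le\pi_1\pi_{-1}\le\pi_0^2$, so $\pi_j$ is non-increasing for $j\ge0$. Markov's inequality and (11) then give $\Pr(A=0\mid A\ge0)\ge1/(4\chi+2)$. Hence $\sum_i\gamma_i=e^{\Omega(\chi)}$, and (12) completes the proof. □

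### 4.3 Rare Three-Bit Flips Give Linear or Exponential Time

For RLS-PD, $R(p,q)=q/p$ and $\xi_{i,s}=\xi_i$. So (1) holds and $\rho=d=1$. Theorem 3.1 therefore gives worst-case expected runtime $\Theta(n\log n)$ for all $\alpha,\beta\in(0,1)$. We now show that this behaviour is unstable.

Put $a:=\alpha-1/2$, $b:=\beta-1/2$ and $\Phi:=ab(b^2-a^2)$. The four lines on which $\Phi=0$ cut the parameter square into eight congruent triangles, and the sign of $\Phi$ alternates between them.

**Theorem 4.4.** *(i) Suppose that the operator flips three bits with a constant probability $\lambda_3\in(0,1/4]$, and one bit otherwise. The worst-case expected runtime is $\Theta(n)$ if $\Phi<0$ and $e^{\Theta(n)}$ if $\Phi>0$.*

*(ii) Suppose that it flips one, two or three bits with probability $1/3$ each. The worst-case expected runtime is $\Theta(n)$ if $\Phi>0$ and $e^{\Theta(n)}$ if $\Phi<0$.*

*Proof.* Let $\theta:=3\lambda_3/4$ and $H(z):=\lambda_1+\lambda_2z+\theta z^2$. Listing the outcomes of at most three flips gives $F(p,q)=pG(p,q)/2$, where
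$$\begin{aligned}G(p,q)&=H(p+q)+\theta\big(p(1-p)+2q(1-q)\big)\\&=\lambda_1+\lambda_2(p+q)+\theta(2pq+p+2q-q^2).\end{aligned}$$
Here $H$ accounts for the outcomes in which all summands are $(1,0)$ or $(0,1)$. The other term accounts for those in which two of three summands cancel.

The function $G(p,q)$ increases in $p$, and $G(q,p)/p$ has a negative derivative in $p$. So $R(p,q)=qG(q,p)/(pG(p,q))$ satisfies $\partial_pR<0$. Since $R(p,q)=1/R(q,p)$, condition (1) holds. By Theorem 3.1, it remains to find the sign of $\ln\rho$.

The factors $q_i/p_i$ cancel in $\rho$. The sums $p_i+q_i$ are $1\mp(a+b)$ for $i=1,3$ and $1\pm(a-b)$ for $i=2,4$. Put
$$y_0:=\theta\big(2\alpha(1-\alpha)+\beta(1-\beta)\big),\qquad y_1:=\theta\big(\alpha(1-\alpha)+2\beta(1-\beta)\big).$$
Both lie in $[0,3\theta/4]$, and $y_1-y_0=\theta(a^2-b^2)$. We obtain the oriented integral
$$\ln\rho=\int_{y_0}^{y_1}\big(\varphi_y(a+b)-\varphi_y(a-b)\big)\,dy,\qquad \varphi_y(z):=\frac1{H(1+z)+y}+\frac1{H(1-z)+y}.$$
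Let $K_0:=H(1)+y$, $K_1:=\lambda_2+2\theta$ and $Y:=K_0+\theta z^2$, where $|z|<1$. Then $2/\varphi_y(z)=Y-K_1^2z^2/Y$. The derivative of this expression with respect to $z^2$ is
$$\theta-K_1^2K_0/Y^2. \tag{15}$$

In case (i), $K_1=2\theta$ and $Y\ge K_0\ge5\theta$, so (15) is positive. Thus $\varphi_y$ strictly decreases in $|z|$, the integrand has the sign of $-ab$, and $\ln\rho$ has the sign of $\Phi$.

In case (ii), $\theta=1/4$, $K_1=5/6$, $K_0\ge11/12$ and $Y<3/2$. So (15) is negative, and $\ln\rho$ has the sign of $-\Phi$. □

Interleaving one run with each of the two operators therefore finds the equilibrium in expected time $O(n)$ whenever $\Phi\ne0$.

The separation in Theorem 4.4 is asymptotic. For example, case (i) with $\lambda_3=1/4$ and $(\alpha,\beta)=(0.6,0.9)$ has $\rho\approx1.0005$, so the exponential growth may become visible only for very large $n$.

## 5 CONCLUSION

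Near the centre of Bilinear\*, every admissible mutation operator has expected runtime $\Theta(n)$ from a random start and $\Theta(n\log n)$ from the worst start. This closes the gap between $\Omega(n)$ and $O(n^{1.5})$ in [6] and removes the restriction to one-bit flips. Elsewhere, operators that differ only slightly can have linear and exponential runtimes. One-bit flips, and standard bit mutation with $\chi\le1/2$, achieve the best order that any admissible operator can guarantee for all $\alpha,\beta\in(0,1)$.

Our polynomial upper bounds do not cover operators that fail to be restoring at the given parameters. For these, stable cycles far from the equilibrium might occur even if $\rho\le1$. Heavy-tailed mutation, equilibria near the boundary of the search space, and the effect of populations on the multiplier also remain to be analysed.
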